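# Exact Collections of Kikuchi Regions and the Minimal Representation of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kikuchi method minimizes a free energy over locally consistent pseudo-marginals in place of true marginals. Pakzad and Anantharam found the smallest graph that expresses local consistency, and showed that the two constraint sets agree when, and only when, this graph has no loops. Two questions remain. Which larger collections of regions are exact for a given model? And how small can an accurate constraint set be, if it need not come from regions at all?

We answer the first question for unrestricted finite alphabets. Local consistency on a collection of regions forces true marginals on the regions of the model if and only if a junction tree fits between the two collections. We then answer the second for linear constraint sets and a fixed number $N$ of variables, with arbitrary alphabets and arbitrary hard constraints. For every face of the marginal polytope, the size of the smallest linear representation equals, within factors depending only on $N$, the number of table entries needed to cover the allowed configurations by junction trees. Approximation saves at most a constant factor. Fix $\varepsilon<1$. If a variational method uses a fixed polyhedral outer relaxation and a bounded entropy function, and has total variation error at most $\varepsilon$ for all potentials, then it needs the same order of unknowns.

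## 1 Background

Let $\mathbf x=(x_1,\dots,x_N)$ range over a product $X$ of finite alphabets $X_i$. For $s\subseteq[N]:=\{1,\dots,N\}$ and $Y\subseteq X$, we write $\mathbf x_s$ and $Y_s$ for the projections onto $s$. A model is given by a collection $R_0$ of nonempty subsets of $[N]$, called *regions*, whose union is $[N]$. An *energy* is a function

$$E(\mathbf x)=\sum_{r\in R_0}E_r(\mathbf x_r)$$

with real terms $E_r$. For tables $b=\{b_r\}$ we put $\langle E,b\rangle:=\sum_r\sum_{\mathbf x_r}E_r(\mathbf x_r)b_r(\mathbf x_r)$.

In decoding and constraint satisfaction most configurations are forbidden. To allow for this, we fix a *support* $\Omega\subseteq X$, by which we mean the set of minimizers of some energy $E^0$. The main example is the solution set of satisfiable *hard constraints* $\mathbf x_r\in A_r$, $r\in R_0$, where $E^0$ counts violated constraints. Let $\Delta(\Omega)$ be the polytope of $R_0$-marginals of distributions on $\Omega$. These polytopes are the nonempty faces of the marginal polytope $\Delta_{R_0}:=\Delta(X)$.

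The Boltzmann distribution $B$ is proportional to $e^{-E}$ on $\Omega$ and vanishes elsewhere. Its marginals are the unique solution of

$$\{B_r\}=\arg\min_{b\in\Delta(\Omega)}\ \langle E,b\rangle-S(b),\tag{1}$$

where $S(b)$ is the largest entropy of a distribution with marginals $b$.

The Kikuchi method chooses a collection $R$ such that each region of $R_0$ lies in a member of $R$. We take $R$ to be closed under intersection. The method replaces $S$ by a combination of regional entropies, and the domain of (1) by the set $\Delta^K_R$ of locally consistent tables on $R$. Pakzad and Anantharam [20] represent $\Delta_R^K$ by a graph $S_R$ with as few edges as possible. Their Theorem 7A says that every point of $\Delta^K_R$ comes from a distribution if and only if $S_R$ has no loops, a form of Vorob'ev's theorem [21].

This criterion concerns all the tables on $R$, whereas only those on $R_0$ enter the energy. For example, let $R_0$ be the edges of a 4-cycle and let $R$ be generated by all four triples. Then $S_R$ has loops, yet the edge tables are always true marginals. Theorem 3 gives the criterion for a general pair $R_0,R$. It is also the main tool for Theorem 9, which determines the size of the minimal representation of $\Delta(\Omega)$.

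For consistent *relations*, in place of probability tables, the criterion of Theorem 3 is known as the existence of a tree projection; see Greco and Scarcello [14]. That result does not give ours, because consistent relations need not support consistent probabilities. For the Sherali–Adams hierarchy, exactness was studied in [22] and characterized in [7].

Junction trees give linear representations of size exponential in the treewidth [17, 22]. The lower bounds in [2, 11] concern binary variables and growing treewidth. Under hard constraints, algorithms gain by using several junction trees at once [3, 19, 1]. Worst-case lower bounds in that setting are known for circuits [12, 6]. The closest to our work is that of Fan, Koutris and Zhao [12], who determine the worst-case exponent for min-sum circuits. Theorem 9 applies to arbitrary linear programs, holds for each individual support, and is tight up to a constant factor for fixed $N$.

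Below, $c$ and $C$ denote positive constants that depend only on $N$ and may change from line to line.

## 2 Variational Schemes with Linear Constraints

**Definition 1.** A *scheme* of *size* $n\ge1$ for $\Omega$ consists of:

- a polyhedron $Q=\{z\in\mathbb R^n: z\ge0,\ Az=a\}$, with any number of equations;
- an affine map $z\mapsto b(z)=\{b_r(z)\}_{r\in R_0}$, such that each $b_r(z)$ is a probability distribution on $X_r$ for $z\in Q$, and $b(Q)\supseteq\Delta(\Omega)$;
- a bounded function $\Psi:Q\to\mathbb R$, called the *entropy function*.

The scheme has *error at most $\varepsilon$* if, for every energy $E$, the function

$$\langle E,b(z)\rangle-\Psi(z)\tag{2}$$

has a minimizer $z^*\in Q$ such that each $b_r(z^*)$ is within $\varepsilon$ of $B_r$ in total variation.

Total variation is normalized so that every distance is at most $1$. The scheme may depend on $\Omega$ in any way, but not on $E$. The Bethe and Kikuchi approximations are schemes, with any regions and any overcounting factors, and with impossible table entries deleted if desired. One may also add auxiliary variables and valid linear inequalities. When $|\Omega|>1$, the least size for which $b(Q)=\Delta(\Omega)$ is the *extension complexity* of $\Delta(\Omega)$.

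Passing to low temperature removes $\Psi$ from the problem.

**Lemma 1.** *Suppose a scheme has error at most $\varepsilon<1$, and put $\theta=1-\varepsilon$. Then, for every energy with nonnegative terms $E_r$,*

$$\langle E,b(z)\rangle\ \ge\ \theta\min_{\mathbf x\in\Omega}E(\mathbf x)\qquad\text{for all }z\in Q.\tag{3}$$

*Proof.* Let $\mathbf x^*$ minimize $E$ on $\Omega$. For $\tau>0$ put $E'_r=E_r+\tau\,\mathbf 1[\mathbf x_r\ne\mathbf x^*_r]$. Then $\mathbf x^*$ is the only minimizer of $E'$ on $\Omega$, so the Boltzmann distribution of $\beta E'$ tends to the point mass at $\mathbf x^*$ as $\beta\to\infty$.

Let $z_\beta$ be an accurate minimizer of (2) for $\beta E'$. Each $b_r(z_\beta)$ gives $\mathbf x^*_r$ mass at least $\theta-o(1)$. Since the terms $E'_r$ are nonnegative, $\langle E',b(z_\beta)\rangle\ge\theta E(\mathbf x^*)-o(1)$. By minimality, every $z\in Q$ satisfies

$$\langle E',b(z)\rangle\ \ge\ \langle E',b(z_\beta)\rangle-2\sup|\Psi|/\beta .$$

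Let $\beta\to\infty$ and then $\tau\to0$. ∎

## 3 Exactness of a Collection of Regions

A set $T$ of nonempty subsets of $[N]$ is a *junction tree* if its members can be placed on the vertices of a tree so that those containing any given index form a subtree. It is a junction tree *for $R_0$* if every region of $R_0$ lies in a member of $T$. We allow $T=\{[N]\}$.

A *complex* is a family of subsets of $[N]$ that is closed under taking subsets. We write $\langle R\rangle$ for the complex generated by $R$. A *consistent family* on a complex $L$ is a family of probability distributions $b_s$ on $X_s$, $s\in L$, such that $b_t$ is the marginal of $b_s$ whenever $t\subset s$. Thus $\Delta^K_R$ is identified with the set of consistent families on $\langle R\rangle$.

We use two standard facts.

- Tables on a junction tree that agree along its edges are the marginals of a distribution, obtained by gluing them with conditional independence along the tree [21].
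- Let $L$ be a complex containing all singletons. If the graph formed by its two-element members is chordal, and every clique of that graph belongs to $L$, then the maximal members of $L$ form a junction tree [5].

**Definition 2.** A complex $L\supseteq R_0$ is *sufficient* if it contains a junction tree for $R_0$, and *deficient* otherwise.

We begin with a known strong form of Vorob'ev's theorem. The construction follows Atserias and Kolaitis [4].

**Lemma 2.** *Let $M$ be a complex containing all singletons, whose maximal members do not form a junction tree. Then, over suitable finite alphabets, there is a consistent family $\mu$ on $M$ such that every configuration $\mathbf v$ has $\mu_s(\mathbf v_s)=0$ for some $s\in M$.*

*Proof.* By the second fact above, there is a set $W$ that is either a chordless cycle of length at least four or a minimal clique not in $M$. Give the variables outside $W$ one-letter alphabets. It suffices to define $\mu$ on the members of $M$ contained in $W$.

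For a cycle, use uniform bits that are unequal across one edge and equal across all the others. No configuration satisfies every edge.

For a minimal clique, put $k=|W|\ge3$, use the alphabet $\mathbb Z/(k-1)\mathbb Z$, and fix $j_0\in W$. For each $j\in W$ let $\mu_{W\setminus\{j\}}$ be uniform on the solutions of

$$\sum_{i\in W\setminus\{j\}}v_i=\mathbf 1[j=j_0].$$

All smaller marginals are uniform, so the family is consistent. Adding the $k$ equations gives $0=1$. ∎

A configuration may escape the obstruction of Lemma 2 by violating a table that the model does not contain. The next theorem removes this possibility.

**Theorem 3.** *Let $L\supseteq R_0$ be a complex.*

*A) If $L$ is sufficient, every consistent family on $L$ agrees on $R_0$ with the marginals of a distribution.*

*B) If $L$ is deficient, there is a consistent family $b$ on $L$, over suitable finite alphabets, such that every configuration $\mathbf x$ has $b_r(\mathbf x_r)=0$ for some $r\in R_0$.*

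The proof attaches a separate obstruction to each unwanted configuration and then repeats. This device is modelled on the finite covers of Hodkinson and Otto [15] and their iteration in [16]. Here it is carried out on probability tables.

*Proof.* Part A follows by gluing along a junction tree for $R_0$ contained in $L$.

For part B, given a consistent family $b$ on $L$ and a configuration $\mathbf u$, define the complex

$$M_b(\mathbf u):=\{s\in L:\ b_s(\mathbf u_s)>0\}.$$

Call $\mathbf u$ *admissible* if $R_0\subseteq M_b(\mathbf u)$. We want a family with no admissible configuration.

If $\mathbf u$ is admissible, the maximal members of $M_b(\mathbf u)$ do not form a junction tree, since $L$ is deficient. Let $\mu^{\mathbf u}$ be the family on $M_b(\mathbf u)$ given by Lemma 2.

We construct a new family $b'$ over larger alphabets. A new letter at $i$ consists of an old letter $x_i$ together with one label $v_i^{\mathbf u}$ for every admissible $\mathbf u$ with $u_i=x_i$. That label belongs to the $i$-th alphabet of $\mu^{\mathbf u}$. For $s\in L$, define $b'_s$ by the following experiment.

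1. Draw $\mathbf x_s$ from $b_s$.
2. Independently for each admissible $\mathbf u$, let $a=\{i\in s:x_i=u_i\}$ and draw $(v_i^{\mathbf u})_{i\in a}$ from $\mu^{\mathbf u}_a$.

The second step is defined because $b_a(\mathbf u_a)=b_a(\mathbf x_a)\ge b_s(\mathbf x_s)>0$, so that $a\in M_b(\mathbf u)$. Passing from $s$ to $t\subset s$ replaces $a$ by $a\cap t$. Since $b$ and every $\mu^{\mathbf u}$ are consistent, so is $b'$.

Let $\mathbf u'$ be admissible for $b'$, and let $\mathbf u$ be its configuration of old letters. Then $M_{b'}(\mathbf u')\subseteq M_b(\mathbf u)$, so $\mathbf u$ is admissible for $b$. Hence $\mathbf u'$ carries a label $v_i^{\mathbf u}$ at every index $i$. By Lemma 2, some $s\in M_b(\mathbf u)$ has $\mu_s^{\mathbf u}(\mathbf v_s^{\mathbf u})=0$, and then $b'_s(\mathbf u'_s)=0$. Therefore

$$M_{b'}(\mathbf u')\subsetneq M_b(\mathbf u).$$

So the step from $b$ to $b'$ either removes all admissible configurations or lowers the largest size of their complexes. Starting with one-letter alphabets, we reach the required family in at most $2^N$ steps. ∎

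**Corollary 4.** *Let $\Omega=X$, and consider schemes with domain $\Delta^K_R$ that report the induced tables on $R_0$.*

*A) If $\langle R\rangle$ is sufficient, then for all alphabets some entropy function gives error $0$.*

*B) If $\langle R\rangle$ is deficient, then for all sufficiently large alphabets no bounded entropy function gives error at most $\varepsilon$, for any $\varepsilon<1$.*

*Proof.* In case A, fix a junction tree $T\subseteq\langle R\rangle$ for $R_0$, and let $\Psi$ be the entropy of the distribution glued along $T$. Then (2) is the variational free energy of that distribution. Since $B$ factors over $T$, it is obtained by gluing its own marginals. The minimizers are therefore exactly the families that glue to $B$.

In case B, take the family $b$ of Theorem 3B, giving any extra letters probability zero. Put $E_r=\mathbf 1[b_r=0]$. Then $\langle E,b\rangle=0$, while $E(\mathbf x)\ge1$ for every $\mathbf x$. So (3) fails for every $\theta>0$, and Lemma 1 applies. ∎

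The entropy function in part A is that of the junction tree, and need not be the Kikuchi entropy of $R$. Given $R_0$ and the maximal members of $R$, deciding whether $\langle R\rangle$ is sufficient is the tree projection problem, which is NP-complete [13]. Thus, unless P = NP, the test for loops in $S_R$ has no polynomial-time extension to pairs $R_0,R$.

## 4 Junction Covers

When many configurations are forbidden, different parts of $\Omega$ may be best served by different junction trees.

**Definition 3.** A *junction cover* of $\Omega$ is a family of sets $U_s\subseteq\Omega_s$, indexed by the nonempty $s\subseteq[N]$, with the following property. For each $\mathbf x\in\Omega$ there is a junction tree $T$ for $R_0$ such that $\mathbf x_t\in U_t$ for all $t\in T$. We write $J(\Omega)$ for the least value of $\sum_s|U_s|$ over all junction covers.

The usual construction for the convex hull of a union of polytopes turns a cover into a scheme.

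**Proposition 5.** *There is a scheme of size at most $C\,J(\Omega)$ with $b(Q)=\Delta(\Omega)$ and error $0$.*

*Proof.* Take a smallest cover. For each junction tree $T$ for $R_0$ and each $t\in T$, introduce a nonnegative table $z_{T,t}$ with entries indexed by $U_t$, regarded as a measure on $X_t$. There are at most $2^{2^N}J(\Omega)$ unknowns.

Require neighbouring tables of $T$ to have the same marginal on their intersection. For an empty intersection this means equal total mass. All tables of $T$ then have a common mass, and we require these masses to sum to $1$ over $T$. For each $T$ and $r\in R_0$ choose a member $t\in T$ containing $r$, and let $b_r(z)$ be the sum over $T$ of the $r$-marginals of the chosen tables. Finally, require $\langle E^0,b(z)\rangle=\min E^0$.

Gluing along each $T$ and adding gives a probability distribution with marginals $b(z)$. By the last equation it is supported on $\Omega$. Conversely, the point mass at $\mathbf x\in\Omega$ is obtained by putting unit masses on a tree that covers $\mathbf x$. Hence $b(Q)=\Delta(\Omega)$. By (1), the choice $\Psi(z)=S(b(z))$ gives error $0$. ∎

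Next we find a certificate that no cover is much smaller. For a complex $L$, call $Y\subseteq\Omega$ an *$L$-code* if

$$\{i:x_i=x'_i\}\in L\qquad\text{for all distinct }\mathbf x,\mathbf x'\in Y.$$

Let $\kappa(\Omega)$ be the largest of the numbers $|\Omega_r|$, $r\in R_0$, and the sizes of all $L$-codes with $L$ deficient. The following proof adapts a greedy argument of Abo Khamis, Ngo and Suciu [1].

**Proposition 6.** $J(\Omega)\le C\,\kappa(\Omega)$.

*Proof.* For every deficient complex $L$, choose an $L$-code $Y^L$ that is maximal under inclusion. Let $Y$ be the union of these codes. Put $U_s=\Omega_s$ if $s\in\langle R_0\rangle$, and $U_s=Y_s$ otherwise. Then $\sum_s|U_s|\le C\kappa(\Omega)$.

For $\mathbf x\in\Omega$, the family

$$L:=\{\emptyset\}\cup\{s:\mathbf x_s\in U_s\}$$

is a complex containing $R_0$. Suppose it is deficient. Then $[N]\notin L$, so $\mathbf x\notin Y$. Moreover, the set on which $\mathbf x$ agrees with any point of $Y$ belongs to $L$. Thus $Y^L\cup\{\mathbf x\}$ is a larger $L$-code, a contradiction. So $L$ is sufficient for every $\mathbf x$, and the sets $U_s$ form a junction cover. ∎

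## 5 Minimal Representation of the Marginals

We now show that a large code forces a large scheme. We use the factorization method of Yannakakis [23], with a small inconsistent instance planted at random, as in [8] and [18, Section 7]. In our setting the configurations form an arbitrary code with no product structure, and a decomposition into sunflowers supplies the independence that is needed.

Fix a deficient complex $L$. Let $\nu$ be the family given by Theorem 3B, with alphabets $V_i$, whose letters we call *colours*. Let $\mathbf v$ be uniform on $V=\prod_iV_i$, put $\rho=|R_0|$, and define

$$h(\mathbf v):=\sum_{r\in R_0}\mathbf 1[\nu_r(\mathbf v_r)=0].$$

Then $1\le h\le\rho$ everywhere.

**Lemma 7.** *There is a function $D:V\to\mathbb R$ such that*

$$\mathbb E D=1,\qquad \mathbb E[Dh]=0,\qquad \mathbb E[D\mid\mathbf v_s]\ge0\quad(s\in L).\tag{4}$$

*Proof.* Fix a base colour in each $V_i$. Consider the indicators $\mathbf 1[\mathbf v_t=\mathbf a]$, where $t\in L$ and $\mathbf a\in V_t$ uses no base colour. They are linearly independent, so there is a function $D$ with $\mathbb E\big[D\,\mathbf 1[\mathbf v_t=\mathbf a]\big]=\nu_t(\mathbf a)$ for all of them. Those with $t\subseteq s$ span the functions of $\mathbf v_s$. By consistency of $\nu$, it follows that

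$$\mathbb E[D\,g(\mathbf v_s)]=\sum_{\mathbf a\in V_s}\nu_s(\mathbf a)g(\mathbf a)$$

for all $s\in L$ and all $g$. This gives (4). ∎

We fix one $\nu$ and one $D$ for each pair $R_0,L$. There are finitely many such pairs, so $\Lambda:=\max|D|$ satisfies $1\le\Lambda\le C$.

Now give every letter of every alphabet $X_i$ an independent uniform colour in $V_i$. Write $y(\mathbf x)\in V$ for the colours of the letters of $\mathbf x$. For each fixed $\mathbf x$, the vector $y(\mathbf x)$ is uniform. We write $\xi^-=\max(-\xi,0)$.

**Lemma 8.** *Let $Y$ be an $L$-code and let $0<\eta\le1$. For every $\alpha:Y\to[0,1]$,*

$$\mathbb E\Big[\Big(\sum_{\mathbf x\in Y}\alpha(\mathbf x)\big(D(y(\mathbf x))+\eta\big)\Big)^{-}\Big]\ \le\ C\eta^{-2N-2}.\tag{5}$$

The bound does not depend on the size of $Y$.

*Proof.* The left side is convex in $\alpha$, so we may assume that $\alpha$ is the indicator of a subset of $Y$.

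Regard $\mathbf x$ as the $N$-element set $\{(i,x_i):i\in[N]\}$. A *sunflower* is a family of sets whose pairwise intersections all equal one set, its kernel. The Erdős–Rado lemma [10] says that any family of more than $N!(p-1)^N$ sets of size $N$ contains a sunflower with $p$ members. Hence any $k\ge1$ points of $Y$ contain a sunflower with

$$p(k):=\big\lceil (k/N!)^{1/N}\big\rceil$$

members.

Consider a sunflower with $p$ members, and let $s$ be the set of indices in its kernel. If $p=1$, take $s=\emptyset$. Since $Y$ is an $L$-code, $s\in L$. Outside $s$ the members have pairwise different letters. Conditionally on the colours of the kernel, their values $D(y(\mathbf x))+\eta$ are therefore independent. They lie in $[\eta-\Lambda,\eta+\Lambda]$, and by (4) their conditional means are at least $\eta$. By Hoeffding's inequality, their sum is negative with probability at most $e^{-\gamma p}$, where $\gamma=\eta^2/(2\Lambda^2)$. Its expected negative part is thus at most $\Lambda p\,e^{-\gamma p}$.

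Partition the subset by repeatedly removing a sunflower with $p(k)$ members, where $k$ is the number of points remaining. No value of $k$ occurs twice, and at most $N!\,Np^{N-1}$ values of $k$ have $p(k)=p$. The negative part is subadditive, so the left side of (5) is at most

$$\Lambda\,N!\,N\sum_{p\ge1}p^Ne^{-\gamma p}\ \le\ C\gamma^{-N-1}\ \le\ C\eta^{-2N-2}.\qquad∎$$

**Theorem 9.** *(Minimal representation.) For every $N$ there are constants $c,C>0$ such that the following hold for every $R_0$, all finite alphabets, and every support $\Omega$.*

*A) There is a scheme of size at most $C\,J(\Omega)$ with $b(Q)=\Delta(\Omega)$ and error $0$.*

*B) Every scheme that satisfies (3) for all energies with nonnegative terms, with some $\theta\in(0,1]$, has size*

$$n\ \ge\ c\,\theta^{2N+3}J(\Omega).$$

*In particular, this bound holds with $\theta=1$ whenever $b(Q)=\Delta(\Omega)$, and with $\theta=1-\varepsilon$ whenever the error is at most $\varepsilon<1$.*

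*Proof.* Part A is Proposition 5. The last sentence follows from part B and Lemma 1. For part B, by Proposition 6 it suffices to show that $\kappa(\Omega)\le Cn\,\theta^{-2N-3}$.

For $r\in R_0$, the affine image $b_r(Q)$ contains the simplex of distributions on $\Omega_r$. Comparing dimensions gives $|\Omega_r|\le n+1\le2n$.

Now let $Y$ be an $L$-code with $L$ deficient, and take $\nu,h,D$ as above. For each colouring $y$, define an energy by

$$E^y_r(\mathbf x_r):=\mathbf 1[\nu_r(y(\mathbf x)_r)=0].$$

Its total is $E^y(\mathbf x)=h(y(\mathbf x))\ge1$. By (3), the affine function $\langle E^y,b(z)\rangle-\theta$ is nonnegative on $Q$. By Farkas' lemma it agrees on $Q$ with $\beta_0(y)+\sum_{j=1}^n\beta_j(y)z_j$, for some nonnegative numbers $\beta_j(y)$.

For each $\mathbf x\in Y$, choose a point of $Q$ that maps to the marginals of the point mass at $\mathbf x$. Let $\alpha_1(\mathbf x),\dots,\alpha_n(\mathbf x)$ be its coordinates, and put $\alpha_0=1$. Then

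$$h(y(\mathbf x))-\theta=\sum_{j=0}^n\alpha_j(\mathbf x)\beta_j(y)\tag{6}$$

for all $\mathbf x\in Y$ and all $y$. Discard the terms for which $\alpha_j$ vanishes on $Y$, and rescale the others so that $\max_Y\alpha_j=1$. All terms are nonnegative and the left side is at most $\rho$, so $0\le\beta_j\le\rho$.

Put $\eta=\theta/(2\rho)$. By (4),

$$\mathbb E[(D+\eta)(h-\theta)]=-\theta+\eta\,\mathbb E[h-\theta]\le-\theta/2.$$

Multiply (6) by $D(y(\mathbf x))+\eta$, sum over $\mathbf x\in Y$, and average over $y$. The left side is at most $-\theta|Y|/2$. By Lemma 8, each term on the right is at least $-\rho C\eta^{-2N-2}$. Hence

$$\theta|Y|/2\ \le\ (n+1)\,\rho\,C\eta^{-2N-2}.$$

Since $\rho\le2^N$, this gives $|Y|\le Cn\,\theta^{-2N-3}$. ∎

## 6 Size of the Minimal Representation

Theorem 9 reduces the question to counting table entries. We evaluate $J$ in several cases.

Call a nonempty set $Z\subseteq X$ *regular* if, for each $s$, all fibres of the projection $Z\to Z_s$ have the same size. If $Z\subseteq\Omega$ is regular, then

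$$J(\Omega)\ \ge\ W(Z):=\min_T\max_{t\in T}|Z_t|,\tag{7}$$

where $T$ ranges over the junction trees for $R_0$. Indeed, in any cover, each $\mathbf x\in Z$ has $\mathbf x_t\in U_t$ for some $t$ with $|Z_t|\ge W(Z)$. One such entry serves at most $|Z|/W(Z)$ points of $Z$.

**Corollary 10.**

*A) If every two indices share a region of $R_0$, then $J(\Omega)=|\Omega|$.*

*B) If the alphabets are groups and the support $\Omega$ is a subgroup of $X$, then $W(\Omega)\le J(\Omega)\le2^NW(\Omega)$.*

*Proof.* In case A, the subtrees belonging to the indices of a junction tree for $R_0$ meet pairwise, and so have a common vertex. Every such junction tree therefore contains $[N]$. Thus every cover has $U_{[N]}=\Omega$, and this set alone is a cover. In case B, $\Omega$ is regular and (7) applies. The projections of $\Omega$ onto the members of a best junction tree give the upper bound. ∎

For example, in every tripartite graph the convex hull of the edge-incidence vectors of triangles needs, up to an absolute constant, one unknown per triangle. For linear codes with a fixed number of symbols over arbitrarily large alphabets, a single junction tree is optimal up to a constant.

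The worst case for tables of a given size is described by the *entropic width* (see [1, 12]),

$$w(R_0):=\sup\ \frac{\min_T\max_{t\in T}H(\mathbf x_t)}{\max_{r\in R_0}H(\mathbf x_r)}.$$

Here $H$ is Shannon entropy, and the supremum is over nonconstant random configurations on arbitrary finite alphabets. Note that $1\le w(R_0)\le N$.

**Corollary 11.** *Fix $R_0$ and put $w=w(R_0)$. If $|\Omega_r|\le m$ for all $r\in R_0$, then $\Delta(\Omega)$ has extension complexity at most $Cm^w$. Conversely, fix $\varepsilon<1$. As $m\to\infty$, there are hard constraints with at most $m$ allowed entries each for which every scheme of error at most $\varepsilon$ has size at least $m^{w-o(1)}$.*

*Proof.* Let $\mathbf x$ be uniform on an $L$-code $Y$, with $L$ deficient and $|Y|>1$. Every junction tree for $R_0$ has a member $t\notin L$. Projection onto $t$ is injective on $Y$, so $H(\mathbf x_t)=\ln|Y|$. Also $H(\mathbf x_r)\le\ln m$ for $r\in R_0$. Thus $|Y|\le m^w$, and Propositions 5 and 6 give the upper bound.

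For the converse we use type classes, as in [9, 1, 12]. Fix $\delta>0$ and a distribution with rational probabilities whose ratio exceeds $w-\delta$. For $\ell$ a multiple of their common denominator, let $Z$ be the set of sequences of $\ell$ configurations having exactly this empirical distribution. Regard $Z$ as a set of configurations over the alphabets $X_i^\ell$. Permutations of the $\ell$ positions act transitively on $Z$, so $Z$ is regular. By the standard bounds on multinomial coefficients,

$$\ell H(\mathbf x_s)-O(\ln\ell)\ \le\ \ln|Z_s|\ \le\ \ell H(\mathbf x_s).$$

Take the largest such $\ell$ with $\ell\max_rH(\mathbf x_r)\le\ln m$, and impose the hard constraints $A_r=Z_r$. Their solution set $\Omega$ contains $Z$, so (7) gives $J(\Omega)\ge m^{w-\delta-o(1)}$. Apply Theorem 9 and let $\delta\to0$. ∎

The 4-cycle shows why several junction trees are needed. Use the alphabet $\{0,\dots,q\}$ and require exactly one end of each edge to be $0$. The allowed configurations are $(a,0,a',0)$ and $(0,a,0,a')$ with $a,a'\ne0$. Every junction tree for the cycle has a member containing $\{1,3\}$ or $\{2,4\}$, and so needs at least $q^2$ entries. But the tree $\{124,234\}$ covers the first kind of configuration and $\{123,134\}$ covers the second, with $4q$ entries in all.

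Under hard constraints, running the min-sum algorithm on each tree of a given optimal cover finds a configuration of least energy in $O(J(\Omega))$ operations. For fixed $N$, Theorem 9 therefore says that an exact linear program has, up to a constant, at least as many unknowns as this message-passing procedure has steps.

Some questions are left open. Our constants grow very quickly with $N$, because Theorem 3 enlarges the alphabets repeatedly. The lower bound concerns accuracy for all potentials, including those at low temperature. It does not cover semidefinite domains, or constraints chosen after seeing the potentials. Finally, the scheme of Proposition 5 uses the exact entropy $S$, and we make no claim about the cost of evaluating it. We do not know whether an explicit combination of table entropies can give exact marginals at the same size.
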